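# Exactly Truthful Mechanisms from Samples When Bidders Are Correlated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanisms trained on data usually satisfy their incentive constraints only approximately. The known general methods for making them exactly Bayesian incentive compatible require independent bidders. We remove this requirement. Given a mechanism for $n$ bidders with average regret $\varepsilon$, and samples from an arbitrary joint prior on finitely many types, we compute a mechanism that is exactly truthful with high probability and loses at most $9n\sqrt\varepsilon$ in both revenue and welfare. The exponent of $\varepsilon$ is optimal. The number of samples is linear in $1/\pi_*$, where $\pi_*$ is the smallest marginal probability of a type, and polynomial in the other parameters. For valuations that are $\Delta$-separated, we show that the sample complexity scales as $\widetilde\Theta(1/(\pi_*\Delta^2))$.

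## 1 Motivation

Auctions are increasingly fitted to data, and a fitted auction is seldom exactly truthful. There are several common reasons.

**Penalized training.** Neural auctions maximize revenue under a penalty on the average gain from misreporting [14]. Training makes this gain small but does not remove it.

**Estimated priors.** An auction that is truthful for an estimated distribution may reward misreports under the true one [7, 17].

**Coarse bids.** Rounding merges types that have different values and different beliefs about their rivals.

Bayesian truthfulness is a family of constraints on expectations under an unknown distribution. Let the type profile $t=(t_1,\dots,t_n)$ have law $D$ on $\mathcal T_1\times\dots\times\mathcal T_n$. A mechanism $M=(x,p)$ maps reports $t$ to a lottery $x(t)$ over a finite set of outcomes and to expected payments $p_i(t)\in\mathbb R$. Bidder $i$ has valuation $v_i(t_i,\cdot)$, extended linearly to lotteries. Her truthful utility and her gain from reporting $y$ are
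$$u_i(t)=v_i(t_i,x(t))-p_i(t),\qquad G_i(t,y)=v_i(t_i,x(y,t_{-i}))-p_i(y,t_{-i})-u_i(t).$$
The mechanism is *Bayesian incentive compatible* (BIC) and *interim individually rational* (IR) if, respectively,
$$\mathbb E[G_i(t,y)\mid t_i]\le0\quad\text{and}\quad\mathbb E[u_i(t)\mid t_i]\ge0\qquad\text{for all }i,t_i,y.\tag{1}$$
Its *regret* is
$$\max_i\ \mathbb E\,\max_y\mathbb E[G_i(t,y)\mid t_i].$$
Regret at most $\varepsilon$ is weaker than $\varepsilon$-BIC, which bounds the gain of every type. We write $\mathrm{Rev}(M)$ and $\mathrm{Wel}(M)$ for expected revenue and welfare under truthful reports.

Can a mechanism with small regret be repaired from samples, at small loss, so that (1) holds exactly? For $\varepsilon$-BIC mechanisms and independent bidders, the answer is yes [8, 12, 19]. But bidders who share market conditions have correlated types. To our knowledge, the correlated case was open even for a known prior: no vanishing bound on the loss was available that is uniform over priors and type spaces.

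We answer the question for all joint priors on finite type spaces. The solution has three features.

1. **Exact constraints.** With probability $1-\delta$, the output satisfies (1) with no error term. The samples may be published, and no further samples are needed when the auction runs.
2. **Uniform loss.** Revenue and welfare each fall by at most $9n\sqrt\varepsilon$, whatever the correlation and the number of types.
3. **Polynomial cost.** With $K$ types per bidder, the prior has about $K^n$ parameters. We never estimate it, and our sample and time bounds are polynomial in $n$, $K$ and $1/\pi_*$.

Section 2 gives the method and the general theorem. Section 3 gives a sharper bound for separated valuations, together with lower bounds. Section 4 applies the results to learning optimal auctions, and Section 5 discusses limitations. Proofs are in the appendices.

### 1.1 Related work

The nearest result is that of Cai, Oikonomou, Velegkas and Zhao [8]. For independent bidders and downward-closed outcomes, they turn an $\varepsilon$-BIC mechanism into a BIC one in expected polynomial time, with revenue loss $O(n\sqrt\varepsilon)$. Their mechanism draws samples while it runs and is truthful on average over them. It builds on surrogate matching [12, 18, 19] and Bernoulli factories [13]. Conitzer et al. [10] also preserve welfare. Gonczarowski and Weinberg [17] raise the sample complexity question for product distributions, and Brustle et al. [7] learn approximately BIC auctions when items are dependent. All of these assume independence across bidders.

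For correlated bidders, Crémer and McLean [11] extract the full surplus through side bets. This needs a nondegeneracy condition on beliefs, and the stakes diverge as the condition comes close to failing. Fu et al. [15] implement such bets from samples when the prior belongs to a known finite family. Albert et al. [1] show that the unrestricted optimum cannot be learned in general. Our bets have size $O(n)$ and need no condition on beliefs.

We use several established tools:

- expected externality payments [2] and zero-mean side bets [11];
- random-price elicitation [5], and charging a bidder for a regularizer [13];
- the fixed-point reduction for swap regret [6], which Fujii [16] develops for misreports in Bayesian games;
- the Prod update [9] with a second-order online-to-batch argument [20];
- margins adapted to the variance of each empirical constraint, as studied for smooth programs in [21].

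The main new ingredient is a payment rule under which the effects of bidders' deviations on one another cancel.

## 2 Arbitrary priors

We first explain why two natural approaches fail. One is to create a margin by occasionally running a strictly truthful auction. That margin is quadratic in the distance between valuations. It cannot absorb regret $\varepsilon$ when valuations are closer than $\sqrt\varepsilon$, and it vanishes for types that differ only in their beliefs.

The other is to let each bidder choose a *surrogate* type that enters $M$ in her place, with prices set so that her surrogate has the right marginal distribution. Under independence, this leaves everyone else's incentives unchanged. Under correlation, it changes the other bidders' conditional beliefs. They then prefer different surrogates, and the disturbance can grow. We allow beliefs to change and charge each bidder for the change she causes.

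Our standing assumptions are as follows.

1. **Finite types.** Each $|\mathcal T_i|\le K$, where $K\ge3$. Each marginal $\pi_i$ of $D$ gives every type probability at least $\pi_*$.
2. **Bounded values.** We have $v_i\ge0$ and $\sum_i v_i(t_i,o)\le1$ for every profile $t$ and outcome $o$.
3. **Downward closure.** Any bidders can be excluded from any outcome. They receive value zero, and the others' values do not change.
4. **Approximate truthfulness.** The input $M$ is IR, has regret at most $\varepsilon$, and satisfies $|p_i|\le B$.

The learner knows the type sets, the valuations and these parameters. It can sample $x(t)$ and evaluate $p(t)$ and $v_i(\cdot,x(t))$. Call $\widehat M$ an *exact repair* of $M$ if it is BIC and IR under $D$, its payments have absolute value at most $B+6n$, and
$$\mathrm{Rev}(\widehat M)\ge\mathrm{Rev}(M)-9n\sqrt\varepsilon,\qquad \mathrm{Wel}(\widehat M)\ge\mathrm{Wel}(M)-9n\sqrt\varepsilon .$$

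**Theorem 2.1.** *Under the standing assumptions, there is an algorithm that draws*
$$N=\mathrm{poly}\big(n,K,B,1/\varepsilon,\log(1/\delta)\big)/\pi_*$$
*independent samples from $D$ and outputs an exact repair with probability at least $1-\delta$. It uses $\mathrm{poly}(N)$ real operations and queries to $M$.*

The loss does not depend on $K$ or $\pi_*$, so the theorem has a structural consequence.

**Corollary 2.2.** *For every joint prior on finitely many types, the best IR mechanism with regret at most $\varepsilon$ and payments bounded by $B$ earns at most $9n\sqrt\varepsilon$ more than the best BIC and IR mechanism with payments bounded by $B+6n$.*

If each value, rather than their sum, is bounded by one, as in [8], rescaling gives loss $O(n^{3/2}\sqrt\varepsilon)$.

From now on, let
$$\beta=\sqrt\varepsilon,\qquad b=1-\beta,\qquad A=B+6n.$$
IR gives $\mathrm{Rev}(M)\le\mathrm{Wel}(M)\le1$. We may therefore assume $9n\beta<1$, since otherwise excluding everyone is an exact repair.

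### 2.1 Pricing the externalities

A *strategy* $\sigma_k$ maps each type of bidder $k$ to a distribution over surrogates in $\mathcal T_k$. Given an estimate $\hat\pi_k$ of her marginal, let $\hat\nu_k=\sum_\tau\hat\pi_k(\tau)\sigma_k(\tau)$. We subsidize underused surrogates and downweight the rest:
$$(\theta_k(y),\lambda_k(y))=\begin{cases}(1,\ n)&\text{if }\hat\nu_k(y)\le b\hat\pi_k(y),\\ \big(b\hat\pi_k(y)/\hat\nu_k(y),\ 0\big)&\text{otherwise.}\end{cases}\tag{2}$$

Fix reports $t$ and surrogates $s$. For a type profile $z$ and weights $a\in[0,1]^n$, define
$$d_i(z)=v_i(t_i,x(s_i,z_{-i}))-v_i(s_i,x(s_i,z_{-i})),\qquad W(z)=\sum_iv_i(z_i,x(z)),$$
$$F(z,a)=b\sum_id_i(z)\prod_{j\ne i}a_j-\beta W(z)\prod_ja_j .$$
Let $\psi_k(y)$ be $\partial F/\partial a_k$, evaluated at
$$z=(s_{<k},y,t_{>k}),\qquad a_j=\theta_j(s_j)\ \ (j<k),\qquad a_j=b\ \ (j>k).$$
The term containing $d_k$ drops out of this derivative. Hence $\psi_k(y)$ depends only on $y$, $t_{-k}$ and $s_{-k}$. Also $|\psi_k|\le n$.

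The *surrogate rule* with offsets $\hat c_k:\mathcal T_k\to[-n,n]$ works as follows. It draws $s_k\sim\sigma_k(t_k)$ independently and then draws an outcome from $x(s)$. Independently of that outcome, it retains bidder $k$ with probability $w_k=\prod_{j\ne k}\theta_j(s_j)$. It charges her
$$P_k=w_kv_k(s_k,x(s))-b^nu_k(s_k,t_{-k})+\theta_k(s_k)\big(\psi_k(s_k)-\hat c_k(s_k)\big)-\lambda_k(s_k).$$

Her own report affects her allocation and payment only through $s_k$. If her true type is $t_k$, her utility is therefore
$$U_k(t,s)=w_kd_k(s)+b^nu_k(s_k,t_{-k})-\theta_k(s_k)\big(\psi_k(s_k)-\hat c_k(s_k)\big)+\lambda_k(s_k).\tag{3}$$
Both $|P_k|$ and $|U_k|$ are at most $B+3n+2\le A-1$.

The $\psi_k$ terms telescope when summed over bidders. The offsets make each of them a fair bet for a bidder who uses her own type as surrogate.

### 2.2 Online training

Set
$$q=1+\frac1{\log K},\qquad \Omega(\sigma)=\tfrac12\|\sigma\|_q^2,\qquad \mu=\frac1{e^2\log K}.$$
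The function $\Omega$ is $(q-1)$-strongly convex for $\|\cdot\|_q$ [3]. Since $\|\cdot\|_q\ge\|\cdot\|_1/e$ on $\mathbb R^K$, it is $\mu$-strongly convex for $\|\cdot\|_1$. On the simplex, $0\le\Omega\le\frac12$ and $\|\nabla\Omega\|_\infty\le1$.

Each type learns from a set of experts. Expert $e\in\mathcal T_k$ advises copying type $e$, and expert $\circ$ advises using one's own type.

> **Algorithm 1.** *Input:* a tolerance $\zeta\in(0,\varepsilon]$.
>
> Set $\kappa=\varepsilon\mu/(8A^2)$ and $R=\lceil C\log(nK/\delta)/(\kappa\zeta)\rceil$, where $C$ is a large absolute constant. Estimate each marginal within $\varepsilon/(4n)$ in $\ell_1$. Initialize each $\alpha_{k,\tau}$ to be uniform on $\mathcal T_k\cup\{\circ\}$. For $r=1,\dots,R$:
>
> 1. Solve the linear system $\sigma_k(\tau)=\sum_e\alpha_{k,\tau}(e)\,\sigma_{k,\tau,e}$. Here $\sigma_{k,\tau,e}=\sigma_k(e)$ for $e\in\mathcal T_k$, and $\sigma_{k,\tau,\circ}$ is the point mass at $\tau$. Compute $\theta,\lambda$ from (2).
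> 2. For each $k,y$, draw a fresh $t\sim D(\cdot\mid t_k=y)$ and surrogates $s_{-k}$. Set $\hat c_k(y)=\psi_k(y)$. This completes the $r$th surrogate rule.
> 3. For each $k,\tau$, draw a fresh $t\sim D(\cdot\mid t_k=\tau)$ and surrogates $s_{-k}$. Let $g(y)=U_k(t,(y,s_{-k}))$, and update
> $$\rho_e=\big\langle g-\varepsilon\nabla\Omega(\sigma_k(\tau)),\ \sigma_{k,\tau,e}-\sigma_k(\tau)\big\rangle,\qquad\alpha_{k,\tau}(e)\leftarrow\alpha_{k,\tau}(e)(1+\kappa\rho_e).$$

Step 1 gives $\sum_e\alpha_{k,\tau}(e)\rho_e=0$, and $|\kappa\rho_e|\le2\kappa A\le\frac12$. The weights therefore remain a strictly positive probability vector. In particular, the system in step 1 describes an absorbing Markov chain and has a unique solution.

Superscripts will denote rounds. Let $\bar g_{k,\tau}^r(y)$ be the expected utility of type $\tau$ from surrogate $y$ in rule $r$, when the others report truthfully. The *joint rule* runs rule $r$ for a uniformly random $r$. If we also charge $\varepsilon\Omega(\sigma_k^r(\tau'))$ for report $\tau'$, then type $\tau$ obtains
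$$V_k(\tau,\tau')=\frac1R\sum_r\Big[\langle\bar g^r_{k,\tau},\sigma_k^r(\tau')\rangle-\varepsilon\Omega(\sigma_k^r(\tau'))\Big].$$
Write $\bar\sigma_k(\tau)$ for the distribution giving mass $\sigma^r_k(\tau)(y)/R$ to $(r,y)$.

**Proposition 2.3.** *Algorithm 1 can be run with $O(nR/\pi_*)$ samples from $D$ so that, with probability at least $1-\delta/2$:*

1. *$V_k(\tau,\tau')-V_k(\tau,\tau)\le\zeta-\frac{\varepsilon\mu}4\|\bar\sigma_k(\tau')-\bar\sigma_k(\tau)\|_1^2$ for all $k,\tau,\tau'$;*
2. *$V_k(\tau,\tau)\ge-3\varepsilon$ for all $k,\tau$;*
3. *the joint rule has welfare at least $\mathrm{Wel}(M)-7n\beta$ and revenue at least $\mathrm{Rev}(M)-7n\beta-3n\varepsilon$.*

Two consequences lead to exact truthfulness.

1. The remaining incentive error $\zeta$ can be made arbitrarily small without increasing the loss bound. It decreases as $1/R$, because the curvature of $\Omega$ absorbs the variance of each constraint.
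2. A misreport can be profitable only if it barely changes the bidder's strategy. We can grant such changes in rare runs that serve her alone, without affecting anyone else's incentives.

## 3 Separated valuations and lower bounds

Call the valuations *$\Delta$-separated* if, for each bidder $i$, we can sample from a distribution $Q_i$ over outcomes such that
$$\mathbb E_{o\sim Q_i}\big(v_i(\tau,o)-v_i(\tau',o)\big)^2\ge\Delta^2\qquad\text{for all }\tau\ne\tau'.$$
For example, suppose types are vectors of $m$ item values on a grid of spacing $h$. Giving the bidder one random item shows that $\Delta=h/\sqrt m$ works. Under separation, the explicit dependence on $K$ becomes logarithmic.

**Theorem 3.1.** *If the valuations are $\Delta$-separated, Theorem 2.1 holds with*
$$N=O\left(\frac{n(B+n)^2\log K\,\log(nK/\delta)}{\pi_*}\Big(\frac1{\varepsilon^2}+\frac1{\varepsilon^{3/2}\Delta^2}\Big)\right).$$

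For the lower bounds, say that a learner *achieves loss $\ell$* on a family of instances if, on each instance, it outputs with probability at least $3/4$ a BIC and IR mechanism with revenue at least $\mathrm{Rev}(M)-\ell$. Its payments and running time are unrestricted.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that the following hold with $B\le2$.*

1. *For $\pi_*\le1/20$, there are two-bidder instances with $K=3$ and regret at most $\pi_*$ on which loss $1/10$ requires $N>1/(4\pi_*)$.*
2. *For $\Delta\le c$ and $e^{-c/\Delta}\le\pi_*\le\Delta^2$, there are $\Delta$-separated two-bidder instances with a $C\Delta$-BIC input on which loss $10^{-4}$ requires*
$$N\ge\frac{c}{\pi_*\Delta^2\log(1/\pi_*)}.$$
3. *For $\varepsilon\le c$, a revenue loss of $c\sqrt\varepsilon$ can be unavoidable, even for one bidder with a known prior.*

For fixed $n$, $B$ and small $\varepsilon$, Theorem 3.1 is thus optimal in $(\pi_*,\Delta)$ up to logarithms throughout the range in part 2. Those instances have $K\asymp1/\pi_*$. Taking $\pi_*=\Delta^2$ gives a lower bound of order $K/(\pi_*\log K)$, so the polynomial factor in $K$ cannot be removed from Theorem 2.1. Part 3 is a known phenomenon (compare [4]), and we include a short example for completeness.

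## 4 Application to learning optimal auctions

For $B\ge1$, let $\mathrm{OPT}_B(D)$ be the optimal revenue of a BIC and IR mechanism with payments bounded by $B$. Already at $B=1$, this benchmark includes every BIC auction with nonnegative payments that is ex post individually rational.

**Corollary 4.1.** *Suppose assumptions 1–3 hold and we have a distribution $\widehat D$ within total variation distance $\gamma$ of $D$. Draw the number of additional samples in Theorem 2.1, or in Theorem 3.1 for separated valuations, with $\varepsilon=16B\gamma$. Then with probability at least $1-2\delta$ we can find an exactly BIC and IR mechanism with revenue at least*
$$\mathrm{OPT}_B(D)-O\big(nB\sqrt{B\gamma}\big).$$

The required accuracy $\gamma$ does not depend on $K$, $\pi_*$ or $\Delta$. The estimate may be entirely wrong about the beliefs of many types.

For example, Bayesian networks on the bidders with bounded in-degree can be learned in total variation from $\mathrm{poly}(n,K,1/\gamma)$ samples [7]. For these priors, exactly BIC auctions that compete with $\mathrm{OPT}_B$ are learnable from polynomially many samples. This is a statistical guarantee, since optimizing against $\widehat D$ may take exponential time.

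## 5 Summary and discussion

Independence across bidders is unnecessary for turning small regret into exact Bayesian truthfulness. The loss remains of order $\sqrt\varepsilon$, and the repair can be learned in polynomial time from public samples.

Our mechanisms are individually rational in the interim sense. They may make transfers to bidders, and they enlarge the payment bound by $6n$. We do not know whether an $\varepsilon$-BIC input can always be repaired while preserving ex post individual rationality. We have not optimized the powers of $n$ and $K$. The sample lower bounds concern mechanisms that are truthful conditionally on their samples, and do not cover mechanisms that keep their samples secret.

## A Proof of Proposition 2.3

We use four events. For large $C$, each has probability at least $1-\delta/8$. Note that $R\ge Cn^2\varepsilon^{-2}\log(nK/\delta)$.

**Sampling.** Empirical marginals achieve the required accuracy with
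$$O\Big(n^2\varepsilon^{-2}\big(\max_k|\mathcal T_k|+\log(n/\delta)\big)\Big)=O(R/\pi_*)$$
samples. This is the first event.

Give each bidder $k$ a separate stream of samples and split it according to $t_k$. The substreams are independent i.i.d. sequences from the conditional distributions. The algorithm uses $2R$ elements of each. By a Chernoff bound, the first $\lceil4R/\pi_*\rceil$ samples of each stream suffice, except with probability $nKe^{-R/2}$. This is the second event. We analyze the algorithm on infinite streams and intersect with this event at the end.

**Offsets.** For rule $r$, define
$$\nu_k^r=\sum_\tau\pi_k(\tau)\sigma_k^r(\tau),\qquad c_k^r(y)=\mathbb E[\psi^r_k(y)\mid t_k=y],\qquad \xi_k^r=\theta_k^r\cdot(\hat c_k^r-c_k^r).$$
Both $\xi_k^r(y)$ and $\langle\nu_k^r,\xi_k^r\rangle$ are martingale differences in $r$, bounded by $2n$. Azuma's inequality gives the third event:
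$$\frac1R\sum_r\xi_k^r(y)\ge-\varepsilon,\qquad\frac1R\sum_r\langle\nu_k^r,\xi_k^r\rangle\le\varepsilon\qquad\text{for all }k,y.\tag{4}$$

**Incentives.** Fix $k,\tau,e$, and write $\rho^r$ for $\rho_e$ in round $r$. The weight of $e$ starts at no less than $1/(K+1)$ and never exceeds one. Hence
$$\sum_r\log(1+\kappa\rho^r)\le\log(K+1).$$
Let $\mathbb E_r$ condition on everything before step 3 of round $r$. The product
$$\prod_r\frac{(1+\kappa\rho^r)^{-1}}{\mathbb E_r(1+\kappa\rho^r)^{-1}}$$
has mean one. Since $(1+a)^{-1}\le1-a+2a^2$ for $a\ge-\frac12$,
$$-\log\mathbb E_r(1+\kappa\rho^r)^{-1}\ge\kappa\,\mathbb E_r\rho^r-2\kappa^2\,\mathbb E_r(\rho^r)^2 .$$
Markov's inequality and a union bound give the fourth event: for all $k,\tau,e$,
$$\frac1R\sum_r\big[\mathbb E_r\rho^r-2\kappa\,\mathbb E_r(\rho^r)^2\big]\le\frac{\log(8nK(K+1)^2/\delta)}{\kappa R}\le\zeta.$$

Let $J^r(\sigma)=\langle\bar g^r_{k,\tau},\sigma\rangle-\varepsilon\Omega(\sigma)$ and $\ell_r=\|\sigma^r_{k,\tau,e}-\sigma^r_k(\tau)\|_1$. We have $|\rho^r|\le A\ell_r$. Strong convexity gives
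$$\mathbb E_r\rho^r\ge J^r(\sigma^r_{k,\tau,e})-J^r(\sigma^r_k(\tau))+\tfrac{\varepsilon\mu}2\ell_r^2 .$$
Because $2\kappa A^2=\varepsilon\mu/4$, it follows that
$$\frac1R\sum_r\big[J^r(\sigma^r_{k,\tau,e})-J^r(\sigma^r_k(\tau))\big]\le\zeta-\frac{\varepsilon\mu}{4R}\sum_r\ell_r^2.\tag{5}$$
Taking $e=\tau'$ and applying Jensen's inequality proves part 1.

**Participation.** If $s_k=t_k=\tau$, then $d_k=0$. Equation (3) gives
$$\bar g^r_{k,\tau}(\tau)=b^n\,\mathbb E[u_k(t)\mid t_k=\tau]+\lambda_k^r(\tau)+\xi_k^r(\tau).$$
Use (5) with $e=\circ$, together with (4), $\Omega\le\frac12$ and $\zeta\le\varepsilon$. This yields
$$V_k(\tau,\tau)\ge b^n\,\mathbb E[u_k(t)\mid t_k=\tau]+\frac1R\sum_r\lambda_k^r(\tau)-3\varepsilon.\tag{6}$$
Since $M$ is IR, part 2 follows.

**Cancellation.** Fix a round and omit its index. Let $F_k$ be $F$ evaluated at $z=(s_{\le k},t_{>k})$, with $a_j=\theta_j(s_j)$ for $j\le k$ and $a_j=b$ for $j>k$.

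The function $F$ is affine in $a_k$. Its only term without the factor $a_k$ contains $d_k(z)$, which does not depend on $z_k$. Therefore
$$F_k-F_{k-1}=\theta_k(s_k)\psi_k(s_k)-b\psi_k(t_k).$$
The endpoints are
$$F_0=b^n\sum_kd_k(t)-\beta b^nW(t),\qquad F_n=b\sum_kw_kd_k(s)-\beta W(s)\prod_j\theta_j(s_j).$$
The definitions also give $d_k(t)+u_k(s_k,t_{-k})=u_k(t)+G_k(t,s_k)$. Summing (3) over bidders, we obtain
$$\begin{aligned}\sum_kU_k={}&\beta\Big[\sum_kw_kd_k(s)+W(s)\prod_j\theta_j(s_j)\Big]-\beta b^nW(t)\\&+b^n\sum_k\big[u_k(t)+G_k(t,s_k)\big]\\&+\sum_k\big[\theta_k(s_k)\hat c_k(s_k)+\lambda_k(s_k)-b\psi_k(t_k)\big].\end{aligned}\tag{7}$$

We bound the three lines for $t\sim D$ and $s_k\sim\sigma_k(t_k)$.

In the first line, $\prod_j\theta_j(s_j)\le w_k$ and values are nonnegative. The bracket is thus at most $\sum_kw_kv_k(t_k,x(s))$, which is the welfare of the rule.

In the second line, $s_k$ is independent of $t_{-k}$ given $t_k$. The regret assumption gives $\mathbb E\,G_k(t,s_k)\le\varepsilon$.

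For the third line, every $y$ satisfies
$$\hat\nu_k(y)\big(\theta_k(y)c_k(y)+\lambda_k(y)\big)\le b\hat\pi_k(y)\big(c_k(y)+\lambda_k(y)\big).$$
In the first case of (2), this holds because $c_k(y)+n\ge0$. In the second case, it is an equality. Sum over $y$ and replace $\hat\nu_k,\hat\pi_k$ by $\nu_k,\pi_k$. Both integrands are bounded by $2n$, and $\|\hat\nu_k-\nu_k\|_1\le\|\hat\pi_k-\pi_k\|_1\le\varepsilon/(4n)$, so the replacement costs at most $\varepsilon$. Since $\mathbb E\,\psi_k(t_k)=\langle\pi_k,c_k\rangle$, the $k$th term of the third line has expectation at most
$$b\langle\pi_k,\lambda_k\rangle+\langle\nu_k,\xi_k\rangle+\varepsilon.$$

**Welfare and revenue.** Let $\overline W$ and $Y$ be the welfare and total expected utility of the joint rule. Put
$$Y_0=\mathrm{Wel}(M)-\mathrm{Rev}(M),\qquad Z=b^n\mathrm{Wel}(M)-\overline W,\qquad S=\frac1R\sum_{r,k}\langle\pi_k,\lambda^r_k\rangle\ge0.$$
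Averaging (6) over types and summing over bidders gives a lower bound on $Y$. Averaging (7) over rounds and using (4) gives an upper bound. Together,
$$b^nY_0+S-3n\varepsilon\ \le\ Y\ \le\ b^nY_0-\beta Z+bS+3n\varepsilon.$$
Hence $Z+S\le6n\varepsilon/\beta=6n\beta$. As $b^n\ge1-n\beta$, we get $\overline W\ge\mathrm{Wel}(M)-7n\beta$. The revenue is
$$\overline W-Y\ge b^n\mathrm{Rev}(M)-b(Z+S)-3n\varepsilon\ge\mathrm{Rev}(M)-7n\beta-3n\varepsilon.\qquad\square$$

## B Proofs of Theorem 2.1 and Corollary 2.2

Set
$$\eta=\frac\varepsilon A,\qquad\zeta=\frac{\varepsilon\mu}8\Big(\frac\eta{nK}\Big)^2,\qquad\chi=\frac\zeta{4K^2},$$
and run Algorithm 1. Then estimate every $V_k(\tau,\tau')$ within $\chi/2$, using fresh conditional samples and uniformly random rounds. By Hoeffding's inequality and the sampling argument in Appendix A, $O(nA^2\log(nK/\delta)/(\chi^2\pi_*))$ samples suffice with probability $1-\delta/2$. Call the estimates $\widehat V_k$. We work on this event and that of Proposition 2.3.

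**Breaking near ties.** For each bidder, choose surcharges $\phi_k(\tau')\in[0,\zeta]$ so that, for every $\tau$, the numbers
$$\widehat V_k(\tau,\tau')-\phi_k(\tau'),\qquad\tau'\in\mathcal T_k,$$
are at least $\chi$ apart. They can be chosen one at a time. Each choice must avoid at most $K^2$ intervals of length $2\chi$, whose total length is at most $\zeta/2$.

Let $f_k(\tau)$ be the maximizing $\tau'$. By the accuracy of the estimates, it also maximizes the true quantity $V_k(\tau,\cdot)-\phi_k$. In particular, $V_k(\tau,f_k(\tau))\ge V_k(\tau,\tau)-\zeta$. Part 1 of Proposition 2.3 now gives
$$\|\bar\sigma_k(f_k(\tau))-\bar\sigma_k(\tau)\|_1\le\sqrt{8\zeta/(\varepsilon\mu)}=\eta/(nK).$$
The measure
$$m_k=\sum_\tau\big(\bar\sigma_k(\tau)-\bar\sigma_k(f_k(\tau))\big)_+$$
on pairs $(r,y)$ therefore has mass at most $\eta/n$.

**The mechanism.** A *solo run* $(k,r,y)$ executes rule $r$ with $s_k=y$. The other surrogates are drawn as usual, but only bidder $k$ is served or charged. On reports $t'$, choose one of the following:

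- the joint rule, with probability $1-\eta$;
- solo run $(k,r,y)$, with probability $(1-\eta)\big[m_k+\bar\sigma_k(f_k(t'_k))-\bar\sigma_k(t'_k)\big](r,y)$;
- exclusion of everyone, with the remaining probability.

The solo probabilities are nonnegative and sum to at most $\eta$. In every case, also pay each bidder $5\varepsilon$ and charge bidder $k$
$$(1-\eta)\Big[\phi_k(f_k(t'_k))+\frac\varepsilon R\sum_r\Omega\big(\sigma^r_k(f_k(t'_k))\big)\Big].$$

**Verification.** Suppose the others are truthful. The probabilities of bidder $k$'s solo runs depend only on her own report. So type $\tau$ reporting $\tau'$ obtains exactly
$$(1-\eta)\Big[V_k(\tau,f_k(\tau'))-\phi_k(f_k(\tau'))+\sum_{r,y}m_k(r,y)\,\bar g^r_{k,\tau}(y)\Big]+5\varepsilon.$$
The sum does not depend on $\tau'$, and the rest is maximized at $\tau'=\tau$. This proves BIC. At $\tau'=\tau$, the bracket is at least $-3\varepsilon-\zeta-A\eta\ge-5\varepsilon$. This proves IR.

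Scaling the joint rule by $1-\eta$ lowers the bounds in part 3 of Proposition 2.3 by at most $\eta\le\varepsilon$. Solo payments cost at most $A\eta=\varepsilon$, and the flat transfers cost $5n\varepsilon$. Both losses are at most $7n\beta+10n\varepsilon\le9n\beta$. The additional transfers have absolute value less than one, so payments are bounded by $A$. Every step takes polynomially many operations. This proves the theorem.

For the corollary, discard the types of probability zero. The algorithm succeeds with positive probability, so an exact repair exists. A discarded type can be assigned its best remaining report, or exclusion if it prefers that. $\square$

## C Proof of Theorem 3.1

Run Algorithm 1 with $\zeta=\min\{\varepsilon,\beta\Delta^2/2\}$. Proposition 2.3 gives the stated sample size.

The mechanism pays each bidder $3\varepsilon$. With probability $1-n\beta$, it runs the joint rule with the charges $\varepsilon\Omega$. Otherwise it draws a uniform bidder $k$, an outcome $o\sim Q_k$ and a uniform price in $[0,1]$. It sells $o$ to bidder $k$ alone if her reported value is at least the price.

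In this sale, a bidder with value $v$ and reported value $v'$ has expected utility $v^2/2-(v-v')^2/2$. Any misreport thus loses at least $\beta\Delta^2/2$ overall from the sale and gains at most $\zeta$ from the joint rule. The mechanism is BIC. Part 2 of Proposition 2.3 gives IR. Both losses are at most $8n\beta+6n\varepsilon\le9n\beta$, and payments are bounded by $A$. $\square$

## D Proof of Theorem 3.2

### D.1 Rare types

We describe values and payments before dividing them by two. There is one item. Bidder 2 has no value for it and observes a bit $y$. Bidder 1 has the following types.

| Type | Probability | Value | Conditional probability of $y=1$ |
|---|---|---|---|
| $\mathsf L$ | $(1-\pi_*)/2$ | 1 | $1/3$ |
| $\mathsf H$ | $(1-\pi_*)/2$ | 2 | $2/3$ |
| $\mathsf R$ | $\pi_*$ | 2 | $j$, under prior $D_j$ for $j\in\{0,1\}$ |

The input always gives her the item. It charges $3y$ for report $\mathsf L$ and $2$ otherwise. Under either prior it is IR, has regret at most $2\pi_*$, and earns at least $3/2$.

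Suppose one mechanism is BIC and IR under both priors. Write $u$ and $x$ for bidder 1's utility and allocation, and let $X=\mathbb E[x(\mathsf L,y)\mid\mathsf L]$. The constraints of type $\mathsf R$ give
$$u(\mathsf R,y)\ge\max\{0,\ u(\mathsf L,y)+x(\mathsf L,y)\}\qquad(y=0,1).$$
Type $\mathsf H$ can report $\mathsf R$, and her belief is pointwise at least half that of $\mathsf L$. Her utility is therefore at least $X/2$. Bidder 2's expected payment is at most zero. Revenue is at most
$$\tfrac{1-\pi_*}2\,(X+2-X/2)+2\pi_*<1.3.$$
After rescaling, no output achieves loss $1/10$ under both priors.

If $N\le1/(4\pi_*)$, type $\mathsf R$ is absent from the sample with probability at least $3/4$. Conditionally on its absence, the sample has the same law under both priors. Under one of them, the success probability is at most $1/4+3/8<3/4$. $\square$

### D.2 Separated types

**Instances.** We describe values and payments before dividing them by $102$. Choose an even $L$ with $h=1/L\in[250\Delta,500\Delta]$. Put
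$$J=\Big\lfloor\frac1{\pi_*(L+1)^2}\Big\rfloor,\qquad K=J(L+1)^2\in\Big[\frac1{2\pi_*},\frac1{\pi_*}\Big].$$

Bidder 1 has a uniformly random type $(z_1,z_2,j)\in\{0,h,\dots,1\}^2\times[J]$. She values two items additively, at $100z_1$ and $z_2$. She may also receive one token, labeled by a subset of $[J]$, which is worth $h$ if the subset contains $j$ and zero otherwise. Bidder 2 values only item 1, at $0$ in state $\mathsf L$ and $100$ in state $\mathsf H$.

Choosing equally among item 1, item 2 and a uniformly random token separates bidder 1's types by at least $h^2/6$ in mean square. Item 1 separates bidder 2's types. The rescaled valuations are thus $\Delta$-separated.

Let $q_0=1/100$, $\omega=40000h$ and $q_1=q_0-\omega$. Given bidder 1's type $\tau$, state $\mathsf L$ has an unknown probability $q(\tau)\in\{q_0,q_1\}$.

The input sells item 1 to bidder 2 for $100$ if she reports $\mathsf H$. If bidder 1 reports $z_1+z_2\ge0.8$, she receives the remaining items and pays $0.8(1-100\omega)$. For every $q(\cdot)$, this mechanism is IR and $O(h)$-BIC. Its revenue is at least
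$$99+0.8\cdot0.68-O(h)=99.544-O(h).$$

**Robust mechanisms earn less.** Call a mechanism *robust* if every type of bidder 1 satisfies its BIC and IR constraints under both beliefs $q_0,q_1$. Fix a robust mechanism and a label $j$. In state $y$, write $u^y(z)$ for bidder 1's truthful utility and $x^y_1(z),x^y_2(z)$ for her item probabilities. Set
$$g^y=(100x_1^y,x_2^y),\qquad S^y(z',z)=u^y(z')-u^y(z)-\langle z'-z,g^y(z)\rangle.$$
For $l\in\{0,1\}$, let $S^l=q_lS^{\mathsf L}+(1-q_l)S^{\mathsf H}$, and define $g^l$ likewise. Robustness gives $S^l\ge0$. For consecutive points $z,z^+$ on an axis-parallel line,
$$S^l(z^+,z)\le S^l(z^+,z)+S^l(z,z^+)=\langle z^+-z,\ g^l(z^+)-g^l(z)\rangle.$$
These bounds telescope to at most $100h$ along any segment. Moreover,
$$\omega S^{\mathsf H}=q_0S^1-q_1S^0\ge-S^0,\qquad\omega S^{\mathsf L}=(1-q_1)S^0-(1-q_0)S^1\ge-S^1.$$
In either state, the sum of $S^y(z^+,z)$ along a segment is therefore at least $-100h/\omega=-1/400$.

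Use the path $0\to(0,z_2)\to z$ in state $\mathsf L$ and the path $0\to(z_1,0)\to z$ in state $\mathsf H$. Dropping nonnegative allocation terms gives
$$u^{\mathsf L}(z)-u^{\mathsf L}(0)\ge100h\sum_{a<z_1}x_1^{\mathsf L}(a,z_2)-0.005,$$
$$u^{\mathsf H}(z)-u^{\mathsf H}(0)\ge h\sum_{a<z_2}x_2^{\mathsf H}(z_1,a)-0.005.$$

Type $z=0$ has nonnegative interim utility under both beliefs. Bidder 2's expected payment is at most her expected value. In state $\mathsf H$, item 1 creates total value at most $100$. Hence revenue is at most the average over bidder 1's types of
$$q(\tau)f^{\mathsf L}(z)+(1-q(\tau))f^{\mathsf H}(z)+0.005+h,$$
where
$$f^{\mathsf L}(z)=1+100\Big(z_1x_1^{\mathsf L}(z)-h\sum_{a<z_1}x_1^{\mathsf L}(a,z_2)\Big),$$
$$f^{\mathsf H}(z)=100+z_2x_2^{\mathsf H}(z)-h\sum_{a<z_2}x_2^{\mathsf H}(z_1,a).$$
Both functions are bounded by $101$ in absolute value, so replacing $q(\tau)$ by $q_0$ costs $O(h)$. For $a$ uniform on the grid and any $x(a)\in[0,1]$,
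$$\mathbb E\Big[a\,x(a)-h\sum_{a'<a}x(a')\Big]=\mathbb E[(2a-1)x(a)]\le\tfrac14+h.$$
A robust mechanism that is IR for bidder 2 thus earns at most $99.515+O(h)$. For small $c$, its rescaled loss exceeds $0.02/102>10^{-4}$.

**Few samples force robustness.** Draw the values $q(\tau)$ independently and uniformly from $\{q_0,q_1\}$. The likelihood factors over $\tau$. The posterior log odds for each $q(\tau)$ are a sum of $N$ terms that are independent given $q(\cdot)$. Each term has absolute value $O(\omega)$, and its mean and second moment are $O(\omega^2/K)$.

Suppose $N<c/(\pi_*\Delta^2\log(1/\pi_*))$. Then $N\omega^2/K$ and $\omega$ are both $O(c/\log K)$. For small $c$, Bernstein's inequality and a union bound show that all log odds lie in $[-\log2,\log2]$ with probability at least $0.95$.

On this event, a nonrobust output violates some constraint with posterior probability at least $1/3$. A robust output never succeeds. The average success probability is at most $2/3+0.05<3/4$, so the learner fails on some instance. $\square$

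### D.3 The exponent of $\varepsilon$

Take one item and a grid in $[1/2,1]$ that contains both endpoints and has mesh at most $\beta/2$. Let the value be supported on the grid, with $\mathbb P(v\ge a)=1/(2a)$ at each grid point. Posted prices are optimal among truthful mechanisms for a single bidder and item, so the optimum is $1/2$.

Draw a uniform price $a\in[1/2,1]$, sell if the report is at least $a-\beta$, and pay a flat rebate $\beta^2$. Purchases above the bidder's value cost her at most $\beta^2$ in expectation. The mechanism is therefore IR and $\varepsilon$-BIC.

Before the rebate, every price earns at least $1/2$. Each price $a>1/2+\beta$ earns at least $a/(2a-\beta)\ge1/2+\beta/4$. The revenue is at least
$$\tfrac12+(1-2\beta)\beta/4-\beta^2=\tfrac12+\Omega(\sqrt\varepsilon).\qquad\square$$

## E Proof of Corollary 4.1

We may assume $\varepsilon\le1$, since otherwise excluding everyone suffices. Define *extended regret* by adding one more deviation, which is to leave with utility zero. Extended regret is a maximum, over bidders and deviation maps, of expectations of functions bounded by $2(B+1)\le4B$. It changes by at most $8B\gamma$ between $D$ and $\widehat D$. Revenue changes by at most $2nB\gamma$.

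Let $M$ maximize revenue under $\widehat D$ among mechanisms with payments bounded by $B$ and extended regret at most $8B\gamma$ under $\widehat D$. The optimal mechanism for $D$ is feasible for this problem. So under $D$, the mechanism $M$ has extended regret at most $\varepsilon$ and revenue at least $\mathrm{OPT}_B(D)-4nB\gamma$.

Estimate every truthful interim utility of $M$ within $\beta$. With probability $1-\delta$, this takes $O(nB^2\log(nK/\delta)/(\varepsilon\pi_*))$ fresh samples. Modify $M$ to exclude, without charge, any bidder whose reported type has estimate below $-2\beta$. Leave the others' outcomes and payments unchanged, and pay everyone $3\beta$.

The modified mechanism is IR. Its regret is at most $\varepsilon$, because exclusion raises truthful interim utility and introduces only the deviation of leaving. Excluded types had utility below $-\beta$, so by Markov's inequality they have probability at most $\beta$ for each bidder. The modification costs at most $n(B+3)\beta$ in revenue and leaves payments bounded by $4B$. Applying Theorem 2.1 or Theorem 3.1 to it, with fresh samples, completes the proof. $\square$
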